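# Weakest Constraint Qualifications for the Basic Second-Order Optimality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which twice continuously differentiable constraint systems guarantee the basic second-order optimality condition (BSOC) at a given point, for every $C^2$ objective function minimized there. Haeser and Ramos expressed this property through a second-order normal cone, whose characterization they left open. We characterize this cone by tangent objects, and we prove that the property is equivalent to a proximal Guignard condition together with finitely many Abadie-type inclusions. Hölder error bounds with exponent greater than $2/3$ imply it, while the exponent $2/3$ does not. When the gradients of the equality constraints are linearly independent, we find the weakest constraint qualification for BSOC that involves only gradients and Hessians at the point. Without this assumption, we find the weakest one that persists under $C^2$-small perturbations of the constraints.

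**Keywords** Nonlinear optimization · Constraint qualifications · Second-order optimality conditions · Error bounds

**Mathematics Subject Classification** 90C30 · 90C46

## 1 Introduction

An optimality condition is most useful when it is written with the derivatives of the functions that define the problem. The Karush/Kuhn–Tucker (KKT) conditions have this form, but a local minimizer may violate them if the constraints describe the feasible set poorly. Assumptions that exclude this are called constraint qualifications (CQs). Gould and Tolle [1] proved that the weakest one, for differentiable objective functions, is Guignard's CQ [2], which compares the tangent cone with its linearization.

The basic second-order optimality condition (BSOC) asks, for each critical direction, for a multiplier at which the Lagrangian has nonnegative curvature in that direction. It is known to hold under the Mangasarian–Fromovitz CQ (MFCQ), under the CQs of Ben-Tal [3] and Kawasaki [4], and under Lipschitzian error bounds [5,6]. Haeser and Ramos [7] gave a necessary and sufficient condition in terms of a second-order normal cone. That cone collects the derivatives of all objective functions minimized at the point, and they observed that no characterization of it was available. Their conditions in terms of tangent sets are sufficient ones. Conditions with a single multiplier are not our subject; see [8,9].

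Our goal is to obtain necessary and sufficient CQs for BSOC that refer only to the geometry or to the derivatives of the constraints. We find the weakest CQ of all, and the weakest one that survives $C^2$-small perturbations. For linearly independent equality gradients, we also find the weakest one determined by the gradients and Hessians at the point.

Section 2 contains the notation and a technical lemma. In Sect. 3, we review the results of [7] and characterize the second-order normal cone. Section 4 gives the weakest CQ for BSOC and the sharp exponent for error bounds. The two CQs based on derivatives are the subject of Sect. 5, and Sect. 6 concludes.

## 2 Basic Definitions

The polar of a cone $K$ is $K^\circ$, with $\emptyset^\circ=\mathbb R^n$. We write $\operatorname{ind}(q,V)$ for the number of negative eigenvalues of a quadratic form $q$ restricted to a subspace $V$. Convergence of subspaces of equal dimension means convergence of suitable orthonormal bases. For a real vector $v$, the notation $v\le_{\rm lex}0$ means that $v=0$ or that its first nonzero entry is negative.

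We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E;\qquad c_i(x)\le0,\ i\in\mathcal I,\tag{1}$$

where $\mathcal E$ and $\mathcal I$ are finite disjoint sets and all functions are $C^2$ on $\mathbb R^n$. The feasible set is $\Omega$. After a translation, the feasible point under study is the origin, and we omit it from the notation. Put $A:=\{i\in\mathcal I:c_i(0)=0\}$ and

$$a_i:=\nabla c_i(0),\qquad q_i(d):=\langle\nabla^2c_i(0)d,d\rangle,\qquad \ell_i(d,z):=\langle a_i,z\rangle+q_i(d).$$

For $J\subseteq A$, let $V_J:=\{u:\langle a_i,u\rangle=0,\ i\in\mathcal E\cup J\}$.

The *tangent cone* $T_1$ consists of the limits of sequences $x^k/t_k$ with $x^k\in\Omega$ and $t_k\downarrow0$. It is contained in the *linearized cone*

$$L_1:=\{d:\langle a_i,d\rangle=0,\ i\in\mathcal E;\ \ \langle a_i,d\rangle\le0,\ i\in A\}.$$

The *proximal normal cone* $N^P$ consists of the vectors $w$ such that $\langle w,x\rangle\le\rho\|x\|^2$ for some $\rho>0$ and all $x\in\Omega$ near $0$. Clearly, $N^P\subseteq T_1^\circ$.

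For $d\in L_1$, let $A(d):=\{i\in A:\langle a_i,d\rangle=0\}$ and

$$L_2(d):=\{z:\ell_i(d,z)=0,\ i\in\mathcal E;\ \ \ell_i(d,z)\le0,\ i\in A(d)\}.$$

If $t_k\downarrow0$ and $t_kz^k\to0$, Taylor's formula gives

$$2t_k^{-2}\,c_i\big(t_kd+\tfrac12t_k^2z^k\big)=\ell_i(d,z^k)+o(1),\qquad i\in\mathcal E\cup A(d),\tag{2}$$

and the constraints in $\mathcal I\setminus A(d)$ hold strictly at these points for large $k$.

For $\lambda\in\mathbb R^{\mathcal E\cup A}$, put $L(x;\lambda):=f(x)+\sum_i\lambda_ic_i(x)$ and $q_\lambda:=\sum_i\lambda_iq_i$. Vectors indexed by a subset of $\mathcal E\cup A$ are extended by zeros. The set of Lagrange multipliers and the critical cone are

$$\Lambda(f):=\{\lambda:\nabla_xL(0;\lambda)=0;\ \lambda_i\ge0,\ i\in A\},\qquad C(f):=\{d\in L_1:\langle\nabla f(0),d\rangle\le0\}.$$

We write $\Lambda_0$ for the set $\Lambda(f)$ with $f=0$. If $d\in C(f)$ and $\lambda\in\Lambda(f)$, all terms of the sum $\langle\nabla_xL(0;\lambda),d\rangle=0$ are nonpositive, so

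$$\lambda_i=0\quad\text{for all } i\in A\setminus A(d).\tag{3}$$

By Farkas' lemma, $\Lambda(f)\ne\emptyset$ iff $-\nabla f(0)\in L_1^\circ$. The same lemma and (3) give

$$D:=\{d\in L_1:L_2(d)\neq\emptyset\}=\{d\in L_1:q_\lambda(d)\le0\text{ for all }\lambda\in\Lambda_0\}.\tag{4}$$

**Definition 2.1** *BSOC* holds for $f$ if $\Lambda(f)\neq\emptyset$ and each $d\in C(f)$ admits $\lambda\in\Lambda(f)$ with $\langle\nabla^2_{xx}L(0;\lambda)d,d\rangle\ge0$. The constraint system is *BSOC-regular* if BSOC holds for every $C^2$ function $f$ that has a local minimum over $\Omega$ at $0$.

We use three classical facts on finite systems of linear equations and inequalities with a fixed coefficient matrix [10,11].

- **(F1)** The distance from a point to the solution set is at most a constant times the violation of the system at that point. The constant is the same for all right-hand sides for which the system is solvable.
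- **(F2)** These right-hand sides form a closed set.
- **(F3)** If the system is solvable, one can turn some inequalities into equations and delete the others, so as to obtain a non-empty affine subspace contained in the original solution set.

The section ends with a lemma on penalized problems. Arguments of this type are a standard tool for abnormal problems; see [12].

**Lemma 2.1** *Let $Y\subseteq\mathbb R^n$ be an affine subspace parallel to the subspace $Y_0$, and let $K$ be a closed convex cone in a Euclidean space $Z$. Let $\Phi:\mathbb R^n\to Z$ and $\varphi:\mathbb R^n\to\mathbb R$ be $C^2$. Suppose that $y$ minimizes $\operatorname{dist}(\Phi(\cdot),K)+\varphi$ over $Y$ and that $\Phi(y)\notin K$. Then there is a unit vector $\lambda\in K^\circ$ with $\langle\lambda,\Phi(y)\rangle>0$ such that $\psi:=\langle\lambda,\Phi(\cdot)\rangle+\varphi$ satisfies $\nabla\psi(y)\perp Y_0$, and $\nabla^2\psi(y)$ is positive semidefinite on*

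$$\{e\in Y_0:\Phi'(y)e\in\mathbb R\lambda\}.$$

*This subspace has dimension at least $\dim Y-\dim Z+1$.*

*Proof* Let $p$ be the projection of $\Phi(y)$ onto $K$, $\rho:=\|\Phi(y)-p\|$ and $\lambda:=(\Phi(y)-p)/\rho$. Then $\lambda\in K^\circ$ and $\langle\lambda,\Phi(y)\rangle=\rho$. The function $\|\Phi(\cdot)-p\|+\varphi$ majorizes the penalized function and agrees with it at $y$, so $y$ minimizes it over $Y$. It is $C^2$ near $y$, with gradient $\nabla\psi(y)$ and Hessian form

$$e\mapsto\langle\nabla^2\psi(y)e,e\rangle+\rho^{-1}\big(\|\Phi'(y)e\|^2-\langle\lambda,\Phi'(y)e\rangle^2\big)$$

at $y$. The last term vanishes on the stated subspace, which is defined in $Y_0$ by $\dim Z-1$ linear equations. □

## 3 The Second-Order Normal Cone

We first recall the approach of [7]. The *second-order normal cone* $N_2$ consists of the pairs $(w,W)$, with $W$ symmetric, such that

$$\limsup_{x\to0,\ x\in\Omega\setminus\{0\}}\frac{\langle w,x\rangle+\frac12\langle Wx,x\rangle}{\|x\|^2}\le0.\tag{5}$$

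Penot's projective tangent set $T_2^{proj}(d)$ [13] consists of the limits $(z,r)$ of sequences $(z^k,r_k)$ such that $r_k>0$ and $t_kd+\frac{t_k^2}{2r_k}z^k\in\Omega$, for some $t_k\downarrow0$ with $t_k/r_k\to0$. Its linearization $L_2^{proj}(d)$ consists of the pairs $(z,r)$, $r\ge0$, that satisfy the system defining $L_2(d)$ with $rq_i(d)$ in place of $q_i(d)$.

The *polar pairing* $[T_1,T_2^{proj}]$ is the set of pairs $(w,W)$ such that $w\in T_1^\circ$ and $\langle w,z\rangle+r\langle Wd,d\rangle\le0$ whenever $d\in T_1\cap w^\perp$ and $(z,r)\in T_2^{proj}(d)$. The set $[L_1,L_2^{proj}]$ is defined likewise.

**Theorem 3.1** ([7, Theorem 4.1]) *The system is BSOC-regular iff $N_2\subseteq[L_1,L_2^{proj}]$.*

Since $N_2\subseteq[T_1,T_2^{proj}]$, a sufficient condition is the weak second-order Guignard CQ of [7],

$$[T_1,T_2^{proj}]=[L_1,L_2^{proj}].\tag{6}$$

For a fixed $w$, inequality (5) can be restated with the second subderivative of the indicator function of $\Omega$; see [6] for this notion. We want instead tangent objects that do not depend on $w$. They must record every scale between $t$ and $t^2$ at which a feasible sequence moves. The next definition adapts the Frenet frames of sequences studied in [14], stopping at the scale $t^2$.

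**Definition 3.1** Let $0\le p\le n-1$, let $d,u_1,\dots,u_p$ be orthonormal, and let $z\in\mathbb R^n$. We call $(d,u_1,\dots,u_p;z)$ a *tangent flag* if there are points

$$x^k=t_kd+\sum_{j=1}^ps_{jk}u_j+\tfrac12t_k^2z+o(t_k^2)\in\Omega,\tag{7}$$

where $t_k\to0$ and, in the list of positive sequences $t_k,s_{1k},\dots,s_{pk},t_k^2$, each one after the first is little-$o$ of its predecessor.

**Theorem 3.2** *A pair $(w,W)$ belongs to $N_2$ iff every tangent flag satisfies*

$$\big(\langle w,d\rangle,\langle w,u_1\rangle,\dots,\langle w,u_p\rangle,\ \langle w,z\rangle+\langle Wd,d\rangle\big)\le_{\rm lex}0.\tag{8}$$

*A vector $w$ belongs to $N^P$ iff the same holds with the last entry deleted.*

*Proof* We first show that each sequence $x^k\to0$ in $\Omega\setminus\{0\}$ has a subsequence of the form (7). Passing to a subsequence, let $x^k/\|x^k\|\to d$. Put $t_k:=\langle x^k,d\rangle$ and $y^k:=x^k-t_kd$. Then $t_k/\|x^k\|\to1$, $y^k\perp d$ and $y^k=o(t_k)$.

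If $2y^k/t_k^2$ has a convergent subsequence, we call its limit $z$ and stop. Otherwise, $\|y^k\|/t_k^2\to\infty$. Along a subsequence, let $y^k/\|y^k\|\to u_1$, and put $s_{1k}:=\langle y^k,u_1\rangle$. Then $s_{1k}=o(t_k)$ and $t_k^2=o(s_{1k})$. The new remainder $y^k-s_{1k}u_1$ is $o(s_{1k})$ and is orthogonal to $d$ and $u_1$. We repeat the step with this remainder. The process stops, because the remainder is zero once $n$ orthonormal vectors have been chosen.

Now evaluate the quotient in (5) along a sequence (7). If one of the first $p+1$ entries in (8) is nonzero, the quotient tends to $+\infty$ or $-\infty$, according to the sign of the first such entry. Otherwise, it tends to one half of the last entry. Thus, its limit is nonpositive exactly when (8) holds, and it differs from $+\infty$ exactly when the shortened inequality holds. Both assertions follow from the first part of the proof. □

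**Remark 3.1** If $p=0$, then $(z,1)\in T_2^{proj}(d)$. If $p\ge1$, then $(u_1,0)\in T_2^{proj}(d)$. Example 4.1 will show that the rest of the flag cannot be ignored.

## 4 The Weakest Constraint Qualification for BSOC

For $J\subseteq A$, we consider the directions along which one can stay feasible while keeping the constraints in $J$ active to second order:

$$T(J):=\{d:\exists\,t_k\downarrow0,\ x^k\in\Omega\ \text{ with }x^k/t_k\to d\ \text{ and }c_i(x^k)=o(t_k^2),\ i\in J\}.$$

The linearized counterpart of this cone is

$$D(J):=\{d\in L_1:J\subseteq A(d)\text{ and }\exists\,z\in L_2(d)\text{ with }\ell_i(d,z)=0,\ i\in J\}.$$

Both cones contain $0$. Note that $T(\emptyset)=T_1$ and $D(\emptyset)=D$.

**Proposition 4.1** *For every $J\subseteq A$, we have $T(J)\subseteq D(J)$.*

*Proof* Let $d,t_k,x^k$ be as in the definition of $T(J)$. Then $d\in L_1$, and $\langle a_i,d\rangle=\lim c_i(x^k)/t_k=0$ for $i\in J$. By (2), the vectors $z^k:=2(x^k-t_kd)/t_k^2$ solve the linear system in the definition of $D(J)$ up to an error that tends to zero. By (F2), this system is solvable. □

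The weakest CQ requires the reverse inclusion only up to sign. The idea of allowing a change of sign is due to Bomze [15], whose reflected Abadie CQ reads $L_1\subseteq T_1\cup(-T_1)$. Abadie-type assumptions in which some inequalities are kept exactly active appear as sufficient conditions in [16].

**Theorem 4.1** *The system is BSOC-regular if, and only if,*

$$N^P\subseteq L_1^\circ\qquad\text{and}\qquad D(J)\subseteq T(J)\cup(-T(J))\quad\text{for every }J\subseteq A.\tag{9}$$

*Proof* Assume (9), and let $0$ be a local minimizer of $f$ over $\Omega$. By Taylor's formula, $-\nabla f(0)\in N^P$, so $\Lambda(f)\ne\emptyset$. Fix $d\in C(f)$. In view of (3), the linear programs

$$\min\{\langle\nabla f(0),z\rangle:z\in L_2(d)\}\qquad\text{and}\qquad\max\{q_\lambda(d):\lambda\in\Lambda(f)\}$$

are dual to each other. If the second is unbounded, a multiplier with $q_\lambda(d)$ large enough satisfies the inequality in BSOC.

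Otherwise, the programs have complementary solutions $z$ and $\lambda$. Hence, $d\in D(J)$ for $J:=\{i\in A:\lambda_i>0\}$. By (9), there are $t_k\downarrow0$ and $x^k\in\Omega$ such that $x^k/t_k$ tends to $d$ or to $-d$, and $\sum_i\lambda_ic_i(x^k)=o(t_k^2)$. For large $k$,

$$0\le f(x^k)-f(0)=L(x^k;\lambda)-L(0;\lambda)+o(t_k^2)=\tfrac12t_k^2\langle\nabla_{xx}^2L(0;\lambda)d,d\rangle+o(t_k^2).$$

Thus, BSOC holds.

Conversely, let the system be BSOC-regular. If $w\in N^P$, then $0$ is a local minimizer of $\rho\|x\|^2-\langle w,x\rangle$ over $\Omega$ for some $\rho$. This function has a multiplier, so $w\in L_1^\circ$.

Next, take a unit vector $d\in D(J)$, with a corresponding $z\in L_2(d)$. For $\varepsilon>0$, define

$$f_\varepsilon(x):=-\sum_{i\in J}c_i(x)+\big(\|x\|^2-\langle d,x\rangle^2\big)-\varepsilon\|x\|^2.$$

Since $J\subseteq A(d)$, we have $d\in C(f_\varepsilon)$. Every $\lambda\in\Lambda(f_\varepsilon)$ satisfies $\sum_i\lambda_ia_i=\sum_{i\in J}a_i$. Using this identity and (3), we obtain

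$$\langle\nabla^2_{xx}L(0;\lambda)d,d\rangle=-2\varepsilon-\sum_{i\in J}q_i(d)+q_\lambda(d)=-2\varepsilon-\sum_{i\in J}\ell_i(d,z)+\sum_i\lambda_i\ell_i(d,z)\le-2\varepsilon.$$

So BSOC fails for $f_\varepsilon$, and $0$ is not a local minimizer of $f_\varepsilon$ over $\Omega$.

Consequently, there are $x^k\in\Omega$ with $0<t_k:=\|x^k\|<1/k$ and $f_{1/k}(x^k)<0$, that is,

$$\sum_{i\in J}\frac{-c_i(x^k)}{t_k^2}+\Big(1-\big\langle d,x^k/t_k\big\rangle^2\Big)<\frac1k.$$

Each term on the left is nonnegative, and therefore tends to zero. Along a subsequence, $x^k/t_k$ tends to $d$ or to $-d$. This proves that $d\in T(J)\cup(-T(J))$. □

By Theorem 3.2, the first part of (9) is a Guignard condition in which tangent flags replace tangent vectors. The second part consists of finitely many inclusions between cones in $\mathbb R^n$.

**Remark 4.1** The proof treats each direction separately, so it also gives a geometric form of [7, Theorem 4.2]. Fix $d\in L_1$. Every $C^2$ function $f$ with a local minimum over $\Omega$ at $0$ and $\nabla f(0)\perp d$ has a multiplier with $\langle\nabla^2_{xx}L(0;\lambda)d,d\rangle\ge0$ iff $N^P\cap d^\perp\subseteq L_1^\circ$ and $d\in T(J)\cup(-T(J))$ whenever $d\in D(J)$.

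The next example shows that no condition formulated only with $T_1$, $T_2^{proj}$, $L_1$ and $L_2^{proj}$ can be equivalent to BSOC-regularity, even for one polynomial constraint.

**Example 4.1** In $\mathbb R^3$, consider the two systems

$$\text{(a)}\ \ -x_3^3\le0,\qquad\qquad\text{(b)}\ \ -x_3^3\big[(x_2^2-x_1^3)^2+(x_3^2-x_1^2x_2)^2\big]\le0.$$

The feasible set of (a) is $H:=\{x:x_3\ge0\}$. That of (b) is the union of $H$ and the curve $\gamma(\tau):=(\tau^4,\tau^6,-\tau^7)$, $\tau>0$. Both constraints have zero gradient and Hessian at $0$, so the linearized objects agree. Also, $T_1=H$ in both cases.

The sets $T_2^{proj}(d)$ agree as well. Indeed, suppose that $(z,r)$ is generated by points $t_kd+\frac{t_k^2}{2r_k}z^k=\gamma(\tau_k)$. Then $d_2=d_3=0$, and hence $z_3^k=-\tau_kz_2^k\to0$. Such a pair $(z,r)$ is also generated by points of $H$.

System (a) is not BSOC-regular, since $f(x)=x_3$ has no multiplier. For (b), a proximal normal has the form $w=(0,0,-\alpha)$ with $\alpha\ge0$, and $\langle w,\gamma(\tau)\rangle=\alpha\tau^7=O(\tau^8)$ forces $\alpha=0$. Moreover, $T(J)=H$ for both choices of $J$, and $H\cup(-H)=\mathbb R^3$. By Theorem 4.1, system (b) is BSOC-regular.

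Condition (6) fails for (a), and therefore also for (b). So (9) is strictly weaker than (6). Note that (b) even violates Guignard's CQ.

We now turn to error bounds. Let $r(x)$ be the largest violation of a constraint of (1) at $x$. The bound $\operatorname{dist}(x,\Omega)=O(r(x))$ is known to imply BSOC [5,6]. The exponent $1$ can be replaced by any exponent greater than $2/3$.

**Theorem 4.2** *The system is BSOC-regular if*

$$\operatorname{dist}(x,\Omega)=o\big(r(x)^{2/3}\big)\quad\text{as }x\to0.\tag{10}$$

*The statement is false with $O$ in place of $o$, even for quadratic constraints.*

*Proof* For $d\in L_1$, we have $r(td)=O(t^2)$, so (10) gives $d\in T_1$. Hence, $N^P\subseteq T_1^\circ=L_1^\circ$.

Let $d\in L_1$, $z\in L_2(d)$ and $x_t:=td+\frac12t^2z$. By (2), $r(x_t)=o(t^2)$. Let $y_t$ be a point of $\Omega$ nearest to $x_t$, and put $s_t:=\|x_t-y_t\|=O(t)$. It suffices to prove that $s_t=o(t^2)$, because (2) then yields $D(J)\subseteq T(J)$ for all $J$.

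Suppose instead that $t^2=O(s_t)$ along a sequence $t\downarrow0$. For points $x$ of size $O(t)$, the mean value theorem gives

$$c_i(x)=c_i(y_t)+\langle a_i,x-y_t\rangle+O(t\|x-y_t\|).\tag{11}$$

Consider the linear system in $x$ requiring $c_i(y_t)+\langle a_i,x-y_t\rangle$ to be zero for $i\in\mathcal E$ and nonpositive for $i\in A$. Its matrix does not depend on $t$, and $y_t$ is a solution. By (11), its violation at $x_t$ is $o(t^2)+O(ts_t)=o(s_t)$.

By (F1), it has a solution $x_t'$ with $\|x_t'-x_t\|=o(s_t)$. Then $\operatorname{dist}(x_t',\Omega)\ge s_t/2$ for small $t$, whereas (11) gives $r(x_t')=O(ts_t)=O(s_t^{3/2})$. This contradicts (10). The last assertion is the case $m=2$ of the next example. □

**Example 4.2** For an integer $m\ge2$, consider

$$c_1(x)=x_2-x_1^m\le0,\qquad c_2(x)=x_1x_2\le0,\qquad c_3(x)=-x_1\le0.$$

Here, $\Omega=L_1=\{x:x_1\ge0\ge x_2\}$. Let $r:=r(x)\le1$, so that $x_1\ge-r$. If $x_2>2r$, then $x_1^m>x_2/2>r\ge r^m$. This forces $x_1>(x_2/2)^{1/m}$, and so $r\ge x_1x_2\ge(x_2/2)^{(m+1)/m}$. In all cases,

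$$\operatorname{dist}(x,\Omega)\le3\,r(x)^{m/(m+1)}.$$

The points $(t,t^m)$ show that this exponent is the best possible. For $m\ge3$, Theorem 4.2 applies, although no Lipschitzian error bound holds.

For $m=2$, the exponent is $2/3$. The function $f(x)=-x_2$ is minimized over $\Omega$ at $0$, and all its multipliers have $\lambda_1=1$. In the critical direction $d=(1,0)$, they all give $\langle\nabla^2_{xx}L(0;\lambda)d,d\rangle=-2$. Thus, BSOC fails.

## 5 Weakest Constraint Qualifications Based on Gradients and Hessians

Like Guignard's CQ, condition (9) requires knowledge of the feasible set near the point. We now ask what can be guaranteed from $a_i$ and $q_i$ alone.

Suppose first that the vectors $a_i$, $i\in\mathcal E$, are linearly independent. This includes the case $\mathcal E=\emptyset$. The directions that satisfy the condition of Ben-Tal [3] form the cone

$$B:=\{d\in L_1:\exists\,z\text{ with }\ell_i(d,z)=0,\ i\in\mathcal E;\ \ \ell_i(d,z)<0,\ i\in A(d)\}.$$

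We call such a vector $z$ *strict* for $d$. By Motzkin's theorem of the alternative, $B$ consists of the $d\in L_1$ with $q_\lambda(d)<0$ for all $\lambda\in\Lambda_0\setminus\{0\}$.

MFCQ gives $B=L_1$, and Gfrerer's second-order sufficient condition for metric subregularity [17] amounts to $L_1\setminus\{0\}\subseteq B$. The exact requirement is that $B$ have the same polar as $L_1$ and be dense in $D\setminus\{0\}$ within each face of $L_1$.

**Theorem 5.1** *Let the vectors $a_i$, $i\in\mathcal E$, be linearly independent. The following are equivalent:*

1. *Every $C^2$ system with the same values, gradients and Hessians at $0$ is BSOC-regular.*
2. *The system $\hat c$ is BSOC-regular, where $\hat c_i$ is the second-order Taylor polynomial of $c_i$ at $0$ for $i\in\mathcal E$, and this polynomial plus $\|x\|^{5/2}$ for $i\in\mathcal I$.*
3. *We have*

$$B^\circ=L_1^\circ\qquad\text{and}\qquad d\in\operatorname{cl}\big(B\cap V_{A(d)}\big)\quad\text{for every }d\in D\setminus\{0\}.\tag{12}$$

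*Proof* The function $\|x\|^{5/2}$ is $C^2$, with zero gradient and Hessian at $0$. So 1 implies 2.

*3 implies 1.* Condition (12) is the same for all systems in item 1, so it suffices to verify (9) for $c$. Let $d\in B$ and let $z$ be strict for $d$. By (2), the equality constraints are $o(t^2)$ at $td+\frac12t^2z$. Since their gradients are independent, Lyusternik's theorem gives points $x_t=td+\frac12t^2z+o(t^2)$ at which they vanish. By (2) again,

$$x_t\in\Omega\text{ for small }t>0,\qquad x_t/t\to d,\qquad 2c_i(x_t)/t^2\to\ell_i(d,z),\ \ i\in A(d).\tag{13}$$

In particular, $B\subseteq T_1$, and so $N^P\subseteq B^\circ=L_1^\circ$.

Now let $0\ne d\in D(J)$, with a corresponding $z\in L_2(d)$. Choose $d^k\to d$ in $B\cap V_{A(d)}$. For large $k$, we have $A(d^k)=A(d)$, so the non-empty polyhedra $L_2(d^k)$ and $L_2(d)$ have the same coefficient matrix. By (F1), there are $z^k\in L_2(d^k)$ with $z^k\to z$. Moving $z^k$ slightly toward a strict vector, we may assume that $z^k$ is strict for $d^k$.

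Applying (13) to $(d^k,z^k)$, we find $t_k\downarrow0$ and $x^k\in\Omega$ such that

$$\|x^k/t_k-d^k\|<1/k,\qquad |2c_i(x^k)/t_k^2-\ell_i(d^k,z^k)|<1/k,\quad i\in J.$$

Since $\ell_i(d^k,z^k)\to\ell_i(d,z)=0$ for $i\in J$, we conclude that $d\in T(J)$.

*2 implies 3.* A hat marks objects associated with $\hat c$. We begin with a claim: if $x^k\to0$ in $\hat\Omega\setminus\{0\}$, $u^k\in L_1$ and $\|x^k-u^k\|=O(\|x^k\|^2)$, then $u^k\in B$ for large $k$.

To prove it, put $z^k:=2(x^k-u^k)$. For $i\in\mathcal E\cup A(u^k)$,

$$\ell_i(u^k,z^k)=2\langle a_i,x^k\rangle+q_i(x^k)+O(\|x^k\|^3).$$

By feasibility, this is $O(\|x^k\|^3)$ for $i\in\mathcal E$, and at most $-2\|x^k\|^{5/2}+O(\|x^k\|^3)$ for $i\in A(u^k)$. By linear independence, a correction of $z^k$ of size $O(\|x^k\|^3)$ makes the first group of values zero. The second group stays negative for large $k$, which proves the claim.

Let $w\in B^\circ$ and let $x^k\to0$ in $\hat\Omega\setminus\{0\}$. These points violate the system defining $L_1$ by $O(\|x^k\|^2)$. Hence, (F1) provides vectors $u^k$ as in the claim, and $\langle w,x^k\rangle\le\langle w,x^k-u^k\rangle=O(\|x^k\|^2)$ for large $k$. Thus, $w\in\hat N^P$. Theorem 4.1 gives $B^\circ\subseteq L_1^\circ$, and the reverse inclusion follows from $B\subseteq L_1$.

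Finally, let $0\ne d\in D$. By (F3), there is $J\subseteq A(d)$ such that

$$\emptyset\ne\{z:\ell_i(d,z)=0,\ i\in\mathcal E\cup J\}\subseteq L_2(d).$$

Hence, $d\in D(J)$. For $i\in A(d)$, the function $\langle a_i,\cdot\rangle$ is bounded above on this translate of $V_J$, so it vanishes on $V_J$. Therefore, $V_J=V_{A(d)}=:V$.

By Theorem 4.1, there are $\sigma\in\{1,-1\}$, $t_k\downarrow0$ and $x^k\in\hat\Omega$ with $x^k/t_k\to\sigma d$ and $\hat c_i(x^k)=o(t_k^2)$ for $i\in\mathcal E\cup J$. For these indices, $\langle a_i,x^k\rangle=O(t_k^2)$. So the orthogonal projection $u^k$ of $x^k$ onto $V$ satisfies $\|x^k-u^k\|=O(\|x^k\|^2)$.

If $\sigma=1$, then $u^k\in L_1$ for large $k$. By the claim, $u^k/t_k$ lies in $B\cap V$, and it tends to $d$. If $\sigma=-1$, then both $d$ and $-d$ belong to $L_1$, so $A(d)=A$. In this case, $V\subseteq L_1$ and $B\cap V$ is symmetric, because each $q_i$ is even. By the claim, $-u^k/t_k$ lies in $B\cap V$, and it tends to $d$. □

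Density must be required face by face. In Example 4.2 with $m=2$, the cone $B=\{d:d_1>0>d_2\}$ is dense in $L_1$, and yet BSOC fails.

From now on, the equality gradients are arbitrary, and we allow the values, gradients and Hessians to be perturbed as well.

**Definition 5.1** The *index condition* holds if, for every $J\subseteq A$ and every nonzero $\lambda\in\Lambda_0$ that vanishes outside $\mathcal E\cup J$,

$$\operatorname{rank}\{a_i\}_{i\in\mathcal E\cup J}+\operatorname{ind}(q_\lambda,V_J)\ge\min\{n,\,|\mathcal E|+|J|\}.\tag{14}$$

Put $n_J:=\max\{1,\,n+1-|\mathcal E|-|J|\}$. The largest dimension of a subspace of $V_J$ on which $q_\lambda\ge0$ is $\dim V_J-\operatorname{ind}(q_\lambda,V_J)$. Hence, (14) fails iff $q_\lambda\ge0$ on some $n_J$-dimensional subspace $\Pi\subseteq V_J$. We then call $(J,\lambda,\Pi)$ an *obstruction*.

Comparisons of a Morse index with a corank are classical in the theory of abnormal problems; see Arutyunov [12], Arutyunov and Karamzin [18], and Agrachev and Sachkov [19, Chap. 20]. The next two propositions follow the ideas of that theory. We need them for the equivalence in Theorem 5.2.

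**Proposition 5.1** *Under the index condition, $D(J)=T(J)$ for every $J\subseteq A$.*

*Proof* Let $0\neq d\in D(J)$, with a corresponding $z\in L_2(d)$. Put $G:=\mathcal E\cup A(d)$, $V:=V_{A(d)}$ and $K:=\{0\}^{\mathcal E}\times\mathbb R_-^{A(d)}$. We may assume that $z\in V^\perp=\operatorname{span}\{a_i\}_{i\in G}$. For $y=u+v$ with $u\in V$ and $v\in V^\perp$, and for $t>0$, define

$$\Phi_t(y):=\Big(2t^{-2}c_i\big(tu+\tfrac12t^2v\big)\Big)_{i\in G},\qquad\Phi_0(y):=\big(\ell_i(u,v)\big)_{i\in G}.$$

The functions $\xi\mapsto2t^{-2}(c_i(t\xi)-t\langle a_i,\xi\rangle)$ converge to $q_i$ in $C^2$ on bounded sets as $t\downarrow0$. Hence, $\Phi_t\to\Phi_0$ in the same sense.

For $\bar y:=d+z$, we have $\Phi_0(\bar y)\in K$, so $\eta_t:=\operatorname{dist}(\Phi_t(\bar y),K)\to0$. Put $\varepsilon_t:=t+\sqrt{\eta_t}$, and let $y_t=u_t+v_t$ minimize

$$\operatorname{dist}(\Phi_t(y),K)+\varepsilon_t\|y-\bar y\|^2$$

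over $\mathbb R^n$. Then $\|y_t-\bar y\|^2\le\eta_t/\varepsilon_t\to0$.

Suppose that $\Phi_t(y_t)\notin K$ along a sequence $t\downarrow0$. Along a subsequence, the vectors given by Lemma 2.1 converge to a unit vector $\lambda\in K^\circ$ with

$$\langle\lambda,\Phi_0'(\bar y)e\rangle=0\quad\text{for all }e\in\mathbb R^n.\tag{15}$$

Taking $e\in V^\perp$ gives $\sum_i\lambda_ia_i=0$, so $\lambda\in\Lambda_0$. Taking $e=d$ gives $q_\lambda(d)=0$. If $|G|\ge n$, then $(A(d),\lambda,\mathbb Rd)$ is an obstruction.

If $|G|<n$, choose subspaces of dimension $n+1-|G|$ inside those of Lemma 2.1, and let $\Pi'$ be a limit of a subsequence. Each $e=u+v\in\Pi'$ satisfies $q_\lambda(u)\ge0$ and $\Phi_0'(\bar y)e\in\mathbb R\lambda$. By (15), $\Phi_0'(\bar y)e=0$. If $u=0$, this reads $\langle a_i,v\rangle=0$ for all $i\in G$, so $v=0$. Thus, the projection $\Pi$ of $\Pi'$ onto $V$ has dimension $n+1-|G|$, and $(A(d),\lambda,\Pi)$ is an obstruction.

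Both cases are excluded, so $\Phi_t(y_t)\in K$ for small $t$. The points $x_t:=tu_t+\frac12t^2v_t$ satisfy $x_t/t\to d$, and they are therefore feasible for small $t$. Moreover, $2c_i(x_t)/t^2\to\ell_i(d,z)=0$ for $i\in J$. Hence, $d\in T(J)$. Proposition 4.1 gives the other inclusion. □

**Proposition 5.2** *The index condition implies Guignard's CQ, that is, $T_1^\circ=L_1^\circ$.*

*Proof* By Proposition 5.1, $T_1=D$. Given $w\notin L_1^\circ$, we must find $u\in D$ with $\langle w,u\rangle>0$.

By (F3), the polyhedron $\{d\in L_1:\langle w,d\rangle=1\}$ contains a non-empty set $Y=\{u\in V_J:\langle w,u\rangle=1\}$ with $J\subseteq A$. For $i\in A$, the function $\langle a_i,\cdot\rangle$ is bounded above on $Y$, hence constant. Enlarging $J$ without changing $Y$, we may assume that $A(u)=J$ for all $u\in Y$.

Put $G:=\mathcal E\cup J$ and $Z:=\{\lambda\in\mathbb R^G:\sum_i\lambda_ia_i=0\}$. Then $\Lambda_0\subseteq Z$ by (3), and

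$$\dim Y-\dim Z+1=\dim V_J-\dim Z=n-|G|.$$

Let $K$ be the polar of $\Lambda_0$ in $Z$, and let $\Phi(u)$ be the orthogonal projection of $(q_i(u))_{i\in G}$ onto $Z$. By (4), a point $u\in Y$ belongs to $D$ iff $\Phi(u)\in K$.

Suppose that $Y\cap D=\emptyset$. For $\varepsilon>0$, let $u_\varepsilon$ minimize $\operatorname{dist}(\Phi(u),K)+\varepsilon\|u\|^2$ over $Y$. Lemma 2.1 gives a unit vector $\lambda^\varepsilon\in\Lambda_0$ such that the quadratic form $\psi:=q_{\lambda^\varepsilon}+\varepsilon\|\cdot\|^2$ satisfies $\psi(u_\varepsilon)>0$ and $\nabla\psi(u_\varepsilon)\perp V_J\cap w^\perp$. It also gives a subspace $\Pi'\subseteq V_J\cap w^\perp$, of dimension at least $n-|G|$, on which $\psi\ge0$. Therefore,

$$\psi(su_\varepsilon+e)=s^2\psi(u_\varepsilon)+\psi(e)\ge0\qquad\text{for all } s\in\mathbb R,\ e\in\Pi'.$$

Since $u_\varepsilon\notin w^\perp$, the form $\psi$ is nonnegative on an $n_J$-dimensional subspace of $V_J$. Letting $\varepsilon\downarrow0$ along a suitable sequence produces an obstruction, which is a contradiction. □

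Below, $\|\cdot\|_{C^2}$ is the $C^2$ norm on the closed unit ball, and perturbed systems have the same index sets $\mathcal E$ and $\mathcal I$.

**Theorem 5.2** *The following are equivalent:*

1. *The index condition holds.*
2. *There is $\delta>0$ such that every $C^2$ system $\tilde c$ with $\|\tilde c-c\|_{C^2}<\delta$ is BSOC-regular at each of its feasible points $x$ with $\|x\|<\delta$.*
3. *There is $\delta>0$ such that, for every $C^2$ system $\tilde c$ with $\|\tilde c-c\|_{C^2}<\delta$, the KKT conditions hold at $0$ for each linear function that has a local minimum at $0$ subject to $\tilde c$.*

*Proof* *1 implies 2.* By Propositions 5.1 and 5.2 and Theorem 4.1, the index condition implies BSOC-regularity. It remains to see that the condition persists. Suppose that $c^k\to c$ in $C^2$, and that $c^k$ has an obstruction $(J_k,\lambda^k,\Pi_k)$ at a feasible point $x^k\to0$. For large $k$, we have $J_k\subseteq A$. Along a subsequence, $J_k$ is constant, and $\lambda^k/\|\lambda^k\|$ and $\Pi_k$ converge. The limit is an obstruction for $c$ at $0$, contrary to 1.

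*2 implies 3.* This is clear, since BSOC includes the KKT conditions.

*3 implies 1.* Let $(J,\lambda,\Pi)$ be an obstruction with $\|\lambda\|=1$. Put $G:=\mathcal E\cup J$, and let $M$ be the matrix with rows $a_i^T$, $i\in G$. Then $M\Pi=\{0\}$, $\lambda^TM=0$ and $\dim\Pi^\perp\le|G|-1$.

Fix $\varepsilon>0$. Choose a unit vector $\mu\in\mathbb R^G$ with $\mu_i>0$ for all $i\in J$, so close to $\lambda$ that $\|\mu^TM\|<\varepsilon$ and $q_\mu+2\varepsilon\|\cdot\|^2$ is positive definite on $\Pi$. The matrix $M-\mu\mu^TM$ vanishes on $\Pi$ and maps $\Pi^\perp$ into $\mu^\perp$. Since $\dim\Pi^\perp\le\dim\mu^\perp$, the injective maps are dense among the linear maps from $\Pi^\perp$ to $\mu^\perp$. So there is a matrix $\tilde M$, with rows $\tilde a_i^T$, such that

$$\|\tilde M-M\|<2\varepsilon,\qquad\ker\tilde M=\Pi,\qquad\mu^T\tilde M=0.$$

Define

$$\tilde c_i(x):=c_i(x)+\langle\tilde a_i-a_i,x\rangle+\varepsilon\mu_i\|x\|^2,\ \ i\in G;\qquad\tilde c_i(x):=c_i(x)-\varepsilon,\ \ i\in\mathcal I\setminus J.$$

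Then $\|\tilde c-c\|_{C^2}=O(\varepsilon)$, and $0$ is feasible for $\tilde c$ with active set $J$. Because $\mu^T\tilde M=0$ and $\mu_i>0$ on $J$, the linearized cone of $\tilde c$ is $\ker\tilde M=\Pi$.

We claim that $0$ is an isolated feasible point. Otherwise, there are nonzero feasible points $x^k\to0$ with $x^k/\|x^k\|\to d\in\Pi$, and

$$0\ge\|x^k\|^{-2}\sum_{i\in G}\mu_i\tilde c_i(x^k)\to\tfrac12q_\mu(d)+\varepsilon>0,$$

which is impossible. So, for any $d\in\Pi\setminus\{0\}$, the function $\langle d,\cdot\rangle$ has a local minimum at $0$ subject to $\tilde c$. It has no multiplier, since $-d\notin\Pi^\circ$. As $\varepsilon$ is arbitrary, item 3 fails. □

**Example 5.1** The constraint $x_1x_2\le0$ in $\mathbb R^2$ satisfies the index condition. It has $T_1\ne L_1$, so it satisfies neither MFCQ nor the error bound (10). If this constraint is listed twice, then (14) fails. Condition (12) still holds, since $B=\{d:d_1d_2<0\}$ and $D=\{d:d_1d_2\le0\}$. Finally, system (b) of Example 4.1 satisfies (9) but not (12), because there $B=\emptyset$ and $L_1=\mathbb R^3$. Thus, the three conditions in Table 1 are distinct.

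**Table 1** Necessary and sufficient constraint qualifications for BSOC

| BSOC-regularity is required of | Equivalent condition | Extra assumption |
|---|---|---|
| the given system | (9) | none |
| all systems with the same values, gradients and Hessians at the point | (12) | independent equality gradients |
| all $C^2$-close systems, at nearby feasible points | (14) | none |

## 6 Conclusions

We described the second-order normal cone of [7] by lexicographic inequalities over tangent flags, and we reduced the validity of BSOC for all objective functions to the geometric condition (9). This condition is strictly weaker than the weak second-order Guignard CQ, and it cannot be expressed with the tangent and linearized sets used there. For Hölder error bounds, the threshold exponent is $2/3$. Under $C^2$-small perturbations of the constraints, guaranteeing the KKT conditions and guaranteeing BSOC are the same requirement, namely the index condition. The weakest CQ determined by the gradients and Hessians at the point was found for linearly independent equality gradients. For dependent equality gradients, the index condition is sufficient, and we leave the exact condition open.

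## References

1. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
2. Guignard, M.: Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space. SIAM J. Control **7**, 232–241 (1969)
3. Ben-Tal, A.: Second-order and related extremality conditions in nonlinear programming. J. Optim. Theory Appl. **31**, 143–165 (1980)
4. Kawasaki, H.: Second-order necessary conditions of the Kuhn–Tucker type under new constraint qualifications. J. Optim. Theory Appl. **57**, 253–264 (1988)
5. Gfrerer, H., Ye, J.J., Zhou, J.: Second-order optimality conditions for nonconvex set-constrained optimization problems. Math. Oper. Res. **47**, 2344–2365 (2022)
6. Benko, M., Gfrerer, H., Ye, J.J., Zhang, J., Zhou, J.: Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. arXiv:2203.10015
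7. Haeser, G., Ramos, A.: New constraint qualifications with second-order properties in nonlinear optimization. J. Optim. Theory Appl. https://doi.org/10.1007/s10957-019-01603-x
8. Haeser, G., Ramos, A.: On constraint qualifications for second-order optimality conditions depending on a single Lagrange multiplier. Oper. Res. Lett. **49**, 883–889 (2021)
9. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
10. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
11. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
12. Arutyunov, A.V.: Second-order conditions in extremal problems. The abnormal points. Trans. Am. Math. Soc. **350**, 4341–4365 (1998)
13. Penot, J.-P.: Second-order conditions for optimization problems with constraints. SIAM J. Control Optim. **37**, 303–318 (1998)
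14. Cabrer, L.M., Mundici, D.: Severi–Bouligand tangents, Frenet frames and Riesz spaces. Adv. Appl. Math. **64**, 1–20 (2015)
15. Bomze, I.M.: Copositivity for second-order optimality conditions in general smooth optimization problems. Optimization **65**, 779–795 (2016)
16. Andreani, R., Behling, R., Haeser, G., Silva, P.J.S.: On second-order optimality conditions in nonlinear optimization. Optim. Methods Softw. **32**, 22–38 (2017)
17. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
18. Arutyunov, A.V., Karamzin, D.Yu.: Necessary optimality conditions for abnormal problems with geometric constraints. Zh. Vychisl. Mat. Mat. Fiz. **47**(3), 364–375 (2007)
19. Agrachev, A.A., Sachkov, Yu.L.: Control Theory from the Geometric Viewpoint. Springer, Berlin (2004)
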